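# Bounds on the tradeoff between layers and nodes in recurrent neural networks of fan-in two

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how the number of nodes needed to implement an $m$-state finite state machine in a recurrent network of fan-in two depends on the number of layers. Any state encoding is allowed, and each output is due in the same time step as its input. One layer is shown to be insufficient at any size, even if the output may be late by a constant. With two layers the node complexity is $\Theta(2^m)$, and with three it falls to $O(m^{3/2})$. With $L\ge3$ layers it is $O\big(m^{1+2^{-cL}}\big)$ for an absolute constant $c>0$. The optimal node complexity $\Theta(m)$, previously known for $O(\log m)$ layers, is therefore reached with $O(\log\log m)$. A proof that no constant number of layers reaches it would separate logarithmic space from $\mathrm{NC}^1$.

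## Keywords

Circuit depth, finite state machines, look-ahead, node complexity, recurrent neural networks, state assignment.

## Nomenclature

| | |
|---|---|
| $Q,\ \delta,\ \lambda$ | state set, transition function, output function |
| $m$ | number of states |
| $n$ | $\lceil\log m\rceil$, with logarithms to base 2 |
| $x_t,\ q_t,\ y_t$ | input, state and output at step $t$ |
| $L$ | number of layers |
| $N_L(m)$ | worst case node complexity with $L$ layers and fan-in two |
| $e$ | lag of a stream |
| $K$ | length of the look-ahead |
| $[P]$ | 1 if $P$ is true, and 0 otherwise |

## 1 Introduction

A recurrent network that implements a finite state machine (FSM) has two obvious costs. The number of nodes determines its size, and the number of layers determines how long it takes to answer each symbol. Much is known about the first cost alone. Here we ask how many nodes each additional layer saves.

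Minsky (1967) implemented $m$-state FSMs with $O(m)$ threshold nodes. This was reduced to $O(m^{3/4})$ in (Alon et al., 1991), and to $O(\sqrt m)$ in (Indyk, 1995; Horne and Hush, 1996). These networks are shallow because their nodes have large fan-in. For fan-in two, Horne and Hush obtained the optimal count of $O(m)$ nodes with $O(\log m)$ layers, and asked whether the resulting slowdown can be reduced at all. They hold the state in $\lceil\log m\rceil$ unit delays, and for such encodings logarithmic depth is unavoidable. Any gain must come from redundant encodings.

The closest results on redundant encodings come from the synthesis of sequential circuits out of identical modules. Keeping one bit for every set of states, as in (Weiner and Hopcroft, 1967), gives two layers and $O(2^m)$ nodes. Ullman and Weiner (1969) used $O(m^{1+\log_r4})$ modules, each selecting between two disjunctions of $r$ delayed signals. For fixed $L\ge3$ this gives $O(m^{1+2/(L-2)})$ nodes, which is $O(m^3)$ for three layers.

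Other work gains speed by letting the output arrive late (Arden, 1961; Lin and Messerschmitt, 1991), or by presenting a whole input word at once (Ahlbach et al., 2013). Neither option is open to a controller whose next input depends on its present output. Our networks answer immediately.

We first show that one layer never suffices. We then show that the exponential two layer construction is optimal among all two layer networks. For every fixed $L\ge3$ we lower the exponent of Ullman and Weiner to $1+1/(L-1)$. Our main construction makes the exponent approach one exponentially fast in $L$, and gives $O(m)$ nodes with $O(\log\log m)$ layers. Between three layers and that depth we do not have matching lower bounds, and Theorem 7 identifies an obstacle to obtaining them.

## 2 Background

### 2.1 Finite State Machines

An FSM is a Mealy machine with binary inputs and outputs. It starts in $q_0$ and obeys $q_{t+1}=\delta(q_t,x_t)$ and $y_t=\lambda(q_t,x_t)$. For a word $w$, we write $\delta(q,w)$ for the state reached from $q$, and $\lambda(q,w)$ for the last output produced on the way.

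### 2.2 Recurrent Neural Networks

A perceptron of fan-in at most two computes a constant, a literal, or the AND or OR of two literals. (A literal is an argument or its complement.) All of our nodes are of this kind.

**Definition 1** In an *$L$-layer network*, each node may feed a unit delay, whose initial content is part of the design. Layer zero consists of the input line and the outputs of the delays. Each node lies in one of the layers $1,\dots,L$ and takes its arguments from lower layers. The network *implements* an FSM if, for every input sequence, a designated node has the value $y_t$ at every step $t\ge0$. We write $N_L(m)$ for the least number of nodes that suffices for all FSMs with at most $m$ states. □

A one layer network is also called *fully connected*. It implements an FSM with *slowdown* $s$ if each symbol is held for $s$ steps and the answer appears at the last of them. Appendix A relates slowdown to layers.

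### 2.3 Streams

The following tools are used in Sections 5 and 6. A *stream* is a sequence of bits $a(j)$, $j\in\mathbb Z$, determined by the input, where $x_j=0$ for $j<0$. It has *lag* $e\ge0$ if $a(t-e)$ is present in layer zero at every step $t$. The input has lag zero, and one copying node raises a lag by one. Whenever we keep a stream in a delay at lag $e$, the bit $a(j)$ will depend only on the $x_i$ with $i<j+e$. The required initial content $a(-e)$ is therefore a constant.

Consider a feedforward circuit of size $S$ and depth $D$ whose inputs have lag $e$. Insert copying nodes so that all wires join consecutive levels, and place delays after every $L$ levels and at the end. This *pipelined* circuit has $O(SD)$ nodes, and its outputs have lag $e+\lceil D/L\rceil$.

The first lemma is a form of the Kraft inequality for signals that arrive at different times (Golumbic, 1976).

**Lemma 1** If $r$ streams have lags $e_1,\dots,e_r$ and $\sum_i2^{Le_i}\le2^{Le}$, then their OR can be given lag $e$ with $O(r+e+1)$ nodes. □

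*Proof:* For $f=0,\dots,e-1$ in turn, divide the streams now at lag $f$ into as few groups of size at most $2^L$ as possible. Replace each group by its OR, at lag $f+1$. By induction, the number of streams met at lag $f$ is
$$\Big\lceil\sum_{e_i\le f}2^{L(e_i-f)}\Big\rceil .$$
This is at most one for $f=e$. Its sum over $f$ is at most $2r+e+1$, which bounds the number of nodes. Q.E.D.

A network with one node per state is slow at states that have many predecessors. The second lemma lets those states run behind the others. This is a retiming in the sense of (Leiserson and Saxe, 1991), with lags taken from the weights known as PageRank (Brin and Page, 1998).

**Lemma 2** Let $L\ge3$, and let $\varphi_1,\dots,\varphi_r$ map $Q$ to $Q$, where $r\le4^{L-1}$. There are integers $e_q\ge4$ with
$$\sum_q2^{Le_q}\le2^{5L+1}m\tag{1}$$
that have the following property. Let the streams $c_1,\dots,c_r$ have lag zero. For each $q$, let the stream $s_q$ have lag less than $e_q$ and vanish for $j<0$. Then the streams defined by $z_q(j)=0$ for $j<0$ and
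$$z_q(j)=s_q(j)\vee\bigvee_{(p,i):\,\varphi_i(p)=q}\big(z_p(j-4)\wedge c_i(j)\big)\tag{2}$$
can be given the lags $e_q$ with $O(rm)$ nodes. □

*Proof:* Consider the equations
$$\pi(q)=1+\frac1{2r}\sum_{(p,i):\,\varphi_i(p)=q}\pi(p).$$
The linear map on the right is nonnegative and has column sums $1/2$. Its geometric series therefore gives a solution with $\pi(q)\ge1$ and $\sum_q\pi(q)=2m$. Put $e_q=4+\lceil(\log\pi(q))/L\rceil$. Then
$$2^{4L}\pi(q)\le2^{Le_q}\le2^{5L}\pi(q),$$
which gives (1).

As a stream in $j$, $z_p(j-4)$ has lag $e_p-4\ge0$. A chain of $O(\log m)$ copying nodes supplies $c_i$ at all of these lags. Each conjunction in (2) thus takes one node and has lag $e_p-3$. The conjunctions belonging to $q$ satisfy
$$\sum_{(p,i):\,\varphi_i(p)=q}2^{L(e_p-3)}\le2^{2L}\cdot2r\,\pi(q)\le2^{4L-1}\pi(q)\le\tfrac12\,2^{Le_q}.$$
The stream $s_q$ adds at most $\frac12 2^{Le_q}$, so Lemma 1 delivers $z_q$ at lag $e_q$. Every loop passes through a delay, and correctness follows by induction on time. Since $e_q\le5+\pi(q)$, the number of nodes is $O(rm+\sum_qe_q)=O(rm)$. Q.E.D.

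We simplify the start of the computation by placing in front of $q_0$ a path of $m$ new states that ignore the input. Suppose a network for the enlarged machine is correct from step $m$ onward. Running it for $m$ steps on zeros then gives initial contents with which it implements the original machine. Doubling $m$ does not affect our polynomial bounds. Hence in Sections 5 and 6 we assume that $q_0,\dots,q_3$ do not depend on the input, and that only the outputs at steps $t\ge m/2$ matter.

Now let the maps in Lemma 2 include $\delta(\cdot,u)$ for the sixteen words $u$ of length four. Take $c_u(j)=[x_{j-4}\cdots x_{j-1}=u]$ for these words and zero for any other maps. Take $s_q(j)=[0\le j\le3\text{ and }q_j=q]$. Each of these streams can be given lag zero with $O(1)$ nodes, and (2) yields
$$z_q(j)=[q_j=q]\qquad(j\ge0).\tag{3}$$

## 3 One layer

A single perceptron cannot compute the exclusive OR of the input and a stored bit, so one layer cannot always answer immediately (compare Goudreau et al., 1994). Allowing a fixed delay does not repair this.

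**Theorem 1** For all large $m$ there is an FSM with at most $m$ states such that, if a one layer network of any size produces $y_t$ at step $t+d$ for all $t$, then
$$d\ge\log\log m-\log\log\log m-O(1).$$
□

*Proof:* For a Boolean function $F(\xi_1,\dots,\xi_n)$, let $F_i$ be the result of setting $\xi_{i+1},\dots,\xi_n$ to zero. There are at most $2^{S(\log n+O(1))}$ formulas of fan-in two on $n$ variables with at most $S$ leaves. We count as in (Riordan and Shannon, 1942). For random $F$, large $n$ and $i\ge n/2$, the probability that $F_i$ has a formula with at most $2^i/(2\log n)$ leaves is at most $2^{-2^i/4}$. We may therefore fix an $F$ for which this happens for no $i$ between $n/2$ and $n$.

Let the FSM store the last $n-1$ symbols and output $F(x_t,\dots,x_{t-n+1})$. Unfold the output node at step $n-1+d$ into a formula, and set the inputs after $x_{n-1}$ to zero. This formula computes $F$ with $\xi_i=x_{n-i}$. Let $a_i$ be the number of its leaves labeled $\xi_i$. All of them have depth $d+i$, so the Kraft inequality gives $\sum_ia_i2^{-i}\le2^d$.

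Restricting the formula to $F_i$ and removing constants shows that $a_1+\dots+a_i\ge2^i/(2\log n)$ for $n/2\le i\le n$. Hence
$$\frac n{4\log n}\le\sum_{i=1}^n2^{-i}(a_1+\dots+a_i)\le2\sum_{i=1}^na_i2^{-i}\le2^{d+1}.$$
Q.E.D.

## 4 Two layers

For $g:Q\to\{0,1\}$, write $g_0(q)=g(\delta(q,0))$ and $g_1(q)=g(\delta(q,1))$. A node *carries* $g$ if its value at step $t$ is $g(q_{t+1})$, for every $t\ge0$ and every input sequence.

### 4.1 Upper Bound

We include the classical construction for comparison.

**Theorem 2** $N_2(m)\le3\cdot2^m+3$. □

*Proof:* Keep $g(q_t)$ in a delay for every $g$. Three nodes compute
$$g(q_{t+1})=\big(x_t\wedge g_1(q_t)\big)\vee\big(\bar x_t\wedge g_0(q_t)\big).$$
Three more compute $y_t$ from $\lambda(q_t,1)$ and $\lambda(q_t,0)$ in the same way. Q.E.D.

### 4.2 Lower Bound

The next lemma shows that two layers usually leave no alternative to this construction.

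**Lemma 3** Suppose that all states are reachable and that a node of a two layer network carries $g$. Suppose also that $g_0(p)<g_1(p)$ and $g_0(p')>g_1(p')$ for some states $p,p'$. Then each of $g_0$ and $g_1$ is carried by some node, up to complementation. □

*Proof:* Regard the node as a Boolean function $v$ of the current input $x$ and the contents of the delays. It equals $x$ for one setting of the delays and $\bar x$ for another. The same holds for $\bar v$, so after complementing $v$ and $g$ if necessary we can write $v=U\vee V$. Here each of $U,V$ is a constant, a literal, or the AND or OR of two literals of layer zero.

Each of $U,V$ is either nondecreasing or nonincreasing in $x$, while $v$ is neither. Hence, in a suitable order,
$$U\in\{x,\ x\vee a,\ x\wedge a\},\qquad V\in\{\bar x,\ \bar x\vee b,\ \bar x\wedge b\},$$
where $a$ and $b$ are literals of delays. Since $v$ can vanish when $x=1$, and also when $x=0$, the only possibility is $v=(x\wedge a)\vee(\bar x\wedge b)$.

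Either symbol may arrive at any step, so $a=g_1(q_t)$ and $b=g_0(q_t)$ at every step $t$. The nodes that feed these delays are the required ones. Q.E.D.

**Theorem 3** For $m\ge4$, $N_2(m)\ge2^{m-1}-\binom m2-1$. Hence $N_2(m)=\Theta(2^m)$. □

*Proof:* We use the transitions of the automaton of Černý (1964). The states are the residues modulo $m$. Symbol 0 sends $q$ to $q+1$. Symbol 1 sends state 0 to state 1 and fixes the other states. Let $f(q)$ be the parity of $q\in\{0,\dots,m-1\}$, and put $\lambda(q,x)=f(\delta(q,x))$. The output node of any implementation then carries $f$.

Let $\partial g=\{q:g(q)\ne g(q+1)\}$. This set has even size and is unchanged when $g$ is complemented. Call a set *present* if it is $\partial g$ for some $g$ carried by a node. Every state occurs as some $q_{t+1}$, so different present sets need different nodes.

Suppose $X=\partial g$ is present and $|X|\ge4$. Around the cycle, $g$ rises at least twice and falls at least twice, so it has a rise and a fall at positions other than 0. At such positions $g_0(q)=g(q+1)$ and $g_1(q)=g(q)$. Lemma 3 therefore applies, and $\partial g_0$ and $\partial g_1$ are present. The first is the rotation $X-1$. If $0\in X$, the second is the symmetric difference of $X$ and $\{-1,0\}$.

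Picture $X$ as pebbles on the cycle. As long as there are at least four, we may rotate them all. We may also move any one pebble down by one place, with two pebbles on the same place vanishing. The resulting sets are all present.

We start from $\partial f$, which has the largest possible size $2\lfloor m/2\rfloor$. Let $Y$ be any set of even size $r\ge4$. Cancel pairs until $r$ pebbles remain, gather them into consecutive places, and rotate them onto $m-r,\dots,m-1$. Then move them down onto the elements of $Y$, lowest first. Thus every such $Y$ is present, and there are $2^{m-1}-\binom m2-1$ of them. Q.E.D.

**Corollary 1** Fully connected networks of fan-in two with slowdown two have node complexity $\Theta(2^m)$. □

## 5 Three or more layers

The streams (3) reveal the state too late to give the output directly. We therefore prepare the answer to every continuation of length $K+1$, and choose among the answers as the symbols arrive. The *look-ahead table* consists of streams with
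$$T_w(j)=\lambda(q_j,w)\qquad(j\ge0,\ |w|=K+1).$$
With three layers the choosing is faster than the arrival of symbols, so the lost time can be recovered.

**Lemma 4** Let $L\ge3$ and $K\ge1$. If the look-ahead table has lag $e$ and
$$(L-1)K\ge Le+\lceil\log(K+2)\rceil,\tag{4}$$
then $O(LK^22^K)$ further nodes produce $y_t$ at step $t$ for all $t\ge K$. □

*Proof:* We must select $T_w(t-K)$ for $w=x_{t-K}\cdots x_t$. Call layer $i$ of step $t$ *tick* $Lt+i$. The delays identify layer $L$ of one step with layer zero of the next. A circuit can thus be laid out across steps, one level per tick, and the same nodes serve for every $t$.

Divide the symbols into $G=\lceil\log(K+2)\rceil$ groups. For $0\le i<G$, group $i$ consists of the $x_{t-a}$ with $2^i-1\le a\le\min(2^{i+1}-2,K)$. A group of $g$ symbols is eliminated from the table in $g+1$ ticks. In the first tick, each entry is ANDed with the indicator that its index agrees with the actual symbols of the group. In the other $g$ ticks, we OR together the entries whose indices differ only within the group.

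Eliminate the groups consecutively, oldest first, finishing at tick $Lt+L$. The indicators for group $i$ are needed no earlier than tick $Lt+L-2^{i+1}-i$. Its newest symbol is present at tick $Lt+L-L2^i$, and the indicators take $i$ ticks to compute. (For $i=0$ they are literals.) They are ready in time because $2i\le2^i\le(L-2)2^i$.

The table is needed at tick $Lt+L-(K+1)-G$. It is present at tick $L(t-K+e)$, which is early enough by (4). The circuit has $O(K2^K)$ gates, and each signal needs $O(LK)$ copying nodes. Q.E.D.

**Theorem 4** For every fixed $L\ge3$, $N_L(m)=O(m^{1+1/(L-1)})$. In particular, $N_3(m)=O(m^{3/2})$. □

*Proof:* Lemma 2 with $r=16$ gives the streams (3) with $O(m)$ nodes. Each $T_w$ is an OR of some of the $z_q$. We share work among these ORs by the method of (Lupanov, 1956).

Divide $Q$ into $O(m/n)$ blocks of size at most $n/L$. For every nonempty subset $A$ of every block, form $\bigvee_{q\in A}z_q$ at the least lag $e_A$ allowed by Lemma 1. Then
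$$2^{Le_A}\le2^L\sum_{q\in A}2^{Le_q}.$$
Each subset costs $O(n)$ nodes, for a total of $O(m^{1+1/L})$.

Now $T_w$ is the OR of at most one such stream from each block. By (1) and Lemma 1, it can be given lag $e=6+\lceil(n+1)/L\rceil$ with $O(m/n)$ nodes.

The least $K$ satisfying (4) has $(L-1)K\le n+\log n+O(1)$, so $2^K=O\big((mn)^{1/(L-1)}\big)$. The table costs $O(2^Km/n)=O(m^{1+1/(L-1)})$ nodes, and Lemma 4 adds $o(m)$. Q.E.D.

**Corollary 2** Fully connected networks of fan-in two with slowdown three have node complexity $O(m^{3/2})$. □

## 6 Many layers

In Theorem 4 every entry of the table is wired separately to the whole state set. Yet at any moment the table depends only on the few states near the current one. We now mark those states, copy their transitions to a small central circuit, and compute the table there.

The central circuit composes transitions by repeated doubling. It has time for about $L/15$ doublings. Each one halves the length of the words whose transitions must be stored in advance.

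### 6.1 Upper Bound

**Theorem 5** There is a constant $L_0$ such that
$$N_L(m)=O\big(m^{1+2^{-L/15}}\big)\qquad\text{for all }L\ge L_0,$$
with an implied constant that does not depend on $L$. □

*Proof:* Let $\gamma\le1/3$ be a positive absolute constant, fixed below, and put $L_0=\lceil300/\gamma\rceil$. By Theorem 2 we may assume that $m$ is large. We may also assume $L\le\lceil15\log\log m\rceil$, since at that value the bound is already $O(m)$. Put
$$\nu=\lceil\gamma n\rceil,\quad B=4\lceil n/L\rceil,\quad K=6B,\quad\kappa=\lfloor L/15\rfloor,\quad\ell=\lceil7B/2^\kappa\rceil .$$
Then $B$ tends to infinity with $m$, uniformly in $L$. For large $m$ we have $B\ge8$ and $60B\le\nu\le\log m$. We shall produce the look-ahead table at lag $3B$ with $O(2^\ell m)$ nodes.

*Marking.* Apply Lemma 2 to the maps $\delta(\cdot,u)$ with $|u|\le56$. There are fewer than $2^{57}\le4^{L-1}$ of them. A first copy of the construction gives the streams (3) at lags $e_q$.

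In a second copy take
$$s_q(j)=z_q(j)\wedge[B\text{ divides }j],\qquad c_u(j)=[B\text{ does not divide }j]\quad\text{for all }u.$$
The periodic streams come from a ring of $B$ nodes. Here $s_q$ has lag $e_q+1$, so we apply the lemma with the index $j$ shifted by two. We obtain solutions $Z_q$ of (2) at lags $e_q+2$. The two copies use $O(m)$ nodes.

Let the *ball* of $p$ be the set of states reached from $p$ by words of length at most $14(B-4)$. This length is at least $7B$, and a ball has at most $2^{14B}$ states. Let $j_0\ge0$ be a multiple of $B$. By (2), the bits $Z_q(j_0)$ mark $q_{j_0}$ alone, and the radius of the marked set grows by 56 every four indices. Hence the bits $Z_q(j_0+B-4)$ mark exactly the ball of $q_{j_0}$.

*Reading the marked states.* Give the states $n$-bit names. The *record* of $q$ lists $\lambda(q,0)$, $\lambda(q,1)$, and the names of $\delta(q,u)$ for all $|u|\le\ell$. It includes the name of $q$, so different states have different records. Pad each record and cut it into $J=\lceil2^{\ell+1}/\gamma\rceil$ pieces of $\nu$ bits.

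We use a perfect hash family, obtained by the usual random choice. A random map $h:Q\to\{0,1\}^\nu$ fails to be injective on a given ball with probability at most $2^{28B-\nu}\le2^{-\nu/2}$. For $H=\lceil3/\gamma\rceil$ independent maps, the probability that all of them fail is at most $2^{-3n/2}<1/m$. We can therefore fix $H$ maps such that each of the $m$ balls is mapped injectively by at least one.

For each of these maps $h$, each $i\le J$, and each $b,\omega\in\{0,1\}^\nu$, form
$$R_{h,b,i,\omega}(j)=\bigvee\{Z_q(j):\ h(q)=b\text{ and piece }i\text{ of the record of }q\text{ is }\omega\}.$$
Write $R(j)$ for the array of these bits. By (1) and Lemma 1, it can be given lag
$$7+\lceil(n+1)/L\rceil\le B/4+8.$$
Each $Z_q$ occurs in $HJ$ of the ORs, so the cost is $O\big(HJ(m+4^\nu n)\big)=O(2^\ell m)$.

Call a pair $(h,b)$ *clean* if, for every $i$, exactly one $\omega$ has $R_{h,b,i,\omega}=1$. This happens precisely when exactly one marked state has $h(q)=b$, and the array then displays its record. When a ball is marked, there are at most $H2^{14B}$ clean pairs, and every state of the ball is displayed by at least one of them.

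*The central circuit.* For $j\ge0$ let $j_0=B\lfloor j/B\rfloor$. We describe a feedforward circuit that computes all the $T_w(j)$. Its inputs are the arrays $R(j-B+1),\dots,R(j+B-4)$, the symbols $x_{j-B+1},\dots,x_{j-1}$, and the residue of $j$ modulo $B$.

1. Select $R(j_0)$ and $R(j_0+B-4)$. Read the name of $q_{j_0}$ from the first.
2. Find the clean pairs of the second, and give each a rank by counting the clean pairs before it. Copy each displayed record into the slot with that rank, in a list of $\sigma=2^{15B-1}$ slots. For large $m$ there are enough slots. The unused ones are flagged as empty.
3. For each $|u|\le\ell$, compare names to form a $\sigma\times\sigma$ Boolean matrix $M_u$. Its $(\alpha,\beta)$ entry is one if slot $\alpha$ holds some state $p$ and slot $\beta$ holds $\delta(p,u)$.
4. Write each word $v$ with $|v|\le7B$ as a concatenation of $2^\kappa$ words of length at most $\ell$, some possibly empty. Multiply their matrices in a balanced tree, and call the Boolean product $P_v$.
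5. For $w=w'x$ with $|w'|=K$, select the matrix $P_v$ with $v=x_{j_0}\cdots x_{j-1}w'$. Output one if $P_v(\alpha,\beta)=1$ for some slot $\alpha$ holding $q_{j_0}$ and some slot $\beta$ holding a state $p$ with $\lambda(p,x)=1$.

To check the result, let $\alpha$ hold $q_{j_0}$. If $P_v(\alpha,\beta)=1$, then $\beta$ holds $\delta(q_{j_0},v)$. Such a $\beta$ exists, since every state on the path of $v$ lies in the ball and so has a slot. Step 5 therefore outputs $\lambda(\delta(q_{j_0},v),x)=T_w(j)$.

*Size and depth.* For large $m$, each of $H,J,B,n,\sigma,2^\kappa$ and the number of words $v$ is at most $2^\nu$. Steps 1, 2, 3 and 5 consist of a fixed number of rounds of ANDs, ORs, comparisons and counts on $2^{O(\nu)}$ bits. These operations have circuits of polynomial size and logarithmic depth (Wegener, 1987). Step 4 has size $2^{O(\nu)}$ and depth
$$\kappa(1+\log\sigma)=15B\kappa\le BL.$$
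Thus the circuit has size at most $2^{C\nu}$ and depth at most $C\nu+BL$, where $C\ge1$ is an absolute constant that does not depend on $\gamma$.

Fix $\gamma=1/(3C)$. The size is then $O(m^{1/3})$, and the depth is at most $n+BL\le5BL/4$. As streams in $j$, all the inputs can be brought to lag $(B/4+8)+(B-4)$. Doing so and pipelining the circuit takes $o(m)$ nodes. The table is delivered at lag at most
$$(B/4+8)+(B-4)+5B/4=5B/2+4\le3B.$$

Condition (4) holds with $e=3B$ and $K=6B$, so Lemma 4 completes the network with $o(m)$ further nodes. Finally,
$$\ell\le14B\,2^{-L/15}+1\le2^{-L/15}\log m+1,$$
and the total of $O(2^\ell m)$ nodes is as claimed. Q.E.D.

Theorem 4 bounds $N_L(m)$ by $O(m^{3/2})$ for $3\le L<L_0$. Taking $c=1/L_0$ gives the first statement below.

**Corollary 3** $N_L(m)=O\big(m^{1+2^{-cL}}\big)$ uniformly for all $L\ge3$. For large $m$ and $L\ge15\log\log m$, $N_L(m)=O(m)$. □

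**Corollary 4** Every $m$-state FSM has a fully connected implementation of fan-in two with $O(m)$ nodes and slowdown $O(\log\log m)$. □

### 6.2 Lower Bound

The counting bound of Alon et al. holds for any encoding and any number of layers.

**Theorem 6 (after Alon et al., 1991)** $N_L(m)=\Omega(m)$, uniformly in $L$. □

*Proof:* In a network of $k$ nodes, a node is specified by two arguments out of $2k+1$, one of fourteen functions, and an initial bit. With the choice of output node, there are at most $k\big(28(2k+1)^2\big)^k$ networks. There are $2^{\Omega(m\log m)}$ inequivalent $m$-state FSMs (Alon et al., 1991), so $k=\Omega(m)$. Q.E.D.

With $d$ delays, at most $(d+1)2^L$ nodes can affect the output. For $d=\lceil\log m\rceil$, Theorem 6 thus forces $L\ge\log m-\log\log m-O(1)$. By Corollary 3, redundant encodings reduce the depth exponentially, at only a constant factor in nodes.

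One would like to know whether the depth must grow at all. Here $\mathrm{NC}^1$ denotes the languages with nonuniform circuits of fan-in two, polynomial size and logarithmic depth.

**Theorem 7** If there is no constant $L$ with $N_L(m)=O(m)$, then some language decidable in logarithmic space is not in $\mathrm{NC}^1$. □

*Proof:* Suppose every such language is in $\mathrm{NC}^1$. Repeat the proof of Theorem 5 with $\ell=1$, changing only step 4. Start at slot $\alpha$, and for each symbol $x$ of $v$ move to the position of the first one in the current row of $M_x$. Let $P_v(\alpha,\beta)=1$ if this walk can be completed and ends at $\beta$. The check of step 5 remains valid.

This entry is computable in logarithmic space from $(M_0,M_1,\alpha,\beta,v)$, a string of length $2^{O(\nu)}$. Hence, for a larger absolute constant $C$, the whole central circuit has size at most $2^{C\nu}$ and depth at most $C\nu$. The rest of the proof gives $O(m)$ nodes with the corresponding constant number $L_0$ of layers. Q.E.D.

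## 7 Summary

Table 1 collects the bounds. The sharpest change occurs between two layers and three. A two layer network spends all of its depth on reacting to the current symbol, and can be forced to keep exponentially many functions of the state ready. A third layer lets the network recover lost time, so it can work from an earlier state.

| Layers | Earlier upper bound | This paper |
|---|---|---|
| 1 | none | impossible, even with a constant output delay |
| 2 | $O(2^m)$ | $\Theta(2^m)$ |
| 3 | $O(m^3)$ | $O(m^{3/2})$ |
| fixed $L\ge3$ | $O(m^{1+2/(L-2)})$ | $O(m^{1+1/(L-1)})$ and $O(m^{1+2^{-cL}})$ |
| $\lceil15\log\log m\rceil$ | $m^{1+O(1/\log\log m)}$ | $\Theta(m)$ |

Table 1: Node complexity for fan-in two as a function of the number of layers.

The constants in Theorem 5 are very large, and that result is of asymptotic interest only. We have not determined the order of $N_3(m)$, or whether some constant number of layers allows $O(m)$ nodes. By Theorem 7, a negative answer to the second question would settle a long-standing problem in circuit complexity.

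## Appendix A

The following conversions give Corollaries 1, 2 and 4.

A fully connected network with $k$ nodes and slowdown $s$ unrolls into an $s$-layer network with $sk$ nodes.

Conversely, take an $L$-layer network with $k$ nodes. Insert copying nodes so that wires join consecutive layers, and so that the output and all the delays are fed from layer $L$. Now let all nodes update simultaneously. Layer $i$ is correct at the $i$th step of each period, so we obtain slowdown $L$ with $O(Lk)$ nodes.

The factor $L$ can be avoided by using slowdown $L+2$. Omit the copying nodes, and replace the delay fed by a node $v$ with three nodes
$$a\leftarrow\theta\wedge v,\qquad b\leftarrow\bar\theta\wedge r,\qquad r\leftarrow a\vee b.$$
Here $\theta$ comes from a ring of $L+2$ nodes and equals one at steps $L$ and $L+1$ of each period. The node $r$ keeps its old value through step $L+1$, so the nodes of layer $i$ are correct from step $i$ through step $L+2$. From step $L+2$ through step $L+1$ of the next period, $r$ holds the new value of $v$. This uses $O(k+L)$ nodes.
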